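\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xb}{\mathbf{x}}

\begin{document}

\title{A Short Proof of the Two-way Truncation Error Bound for
Distributed Sparse Learning with Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Ren and
Haupt on distributed sparse learning by Two-way Truncation. For a
smooth convex loss, under restricted strong convexity and their
condition on the supports of the iterates, the theorem bounds the
estimation error of one round in terms of that of the previous round.
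The proof uses Hoeffding's inequality once and is otherwise elementary.
It needs no refined estimate for hard thresholding, and it replaces
the two original constants, which exceed $24$ and depend on the
truncation level, by $16$. The original statement leaves two things
implicit: that the loss is convex, and that only rounds covered by the
support condition are considered. Two examples show that neither can
be omitted.
\end{abstract}

\section{Introduction}

A basic task in statistical learning is to estimate a minimizer
$\theta^*\in\mathbb{R}^d$ of the risk
\begin{align*}
\theta\mapsto\mathbb{E}_{(\mathbf{X},Y)\sim\mathcal{D}}
\big[l(Y,\langle\mathbf{X},\theta\rangle)\big]
\end{align*}
from independent samples of $\mathcal{D}$. In the distributed sparse
setting there are $m$ machines, machine $j$ stores the samples
$\{\xb_{ji},y_{ji}\}_{i=1}^n$, and the support $S$ of $\theta^*$ has
size $s\ge1$, typically far below $d$. The Two-way Truncation algorithm
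of Ren and Haupt \cite{RH} shortens the messages in both directions to
$\cO(s)$ coordinates. Their main theorem is a recursive bound on its
$l_1$ and $l_2$ errors. In this paper we prove that bound for convex
losses, under their three assumptions and in all rounds to which those
assumptions apply. We keep their regularization parameter and
confidence level, and obtain smaller constants.

The proof is short because neither truncation needs a lemma of its
own. On the transmitted coordinates, the gradient of the master's
objective is the same as without truncation. On the others it is just
an increment of the master's own gradient, so H\"older's inequality
accounts for the first truncation. For the second, we bound both norms
of the error \emph{before} thresholding. The triangle inequality then
costs a factor of $2$ in each.

\noindent\textbf{Notations}
We write $[d]=\{1,\dots,d\}$ and $\|\cdot\|_p$ for the $l_p$-norm. For
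a matrix, $\|\cdot\|_\infty$ is the largest absolute entry, so that
$\|Av\|_\infty\le\|A\|_\infty\|v\|_1$. The vector $\cP_T(v)=v_T$ agrees
with $v$ on $T\subseteq[d]$ and vanishes elsewhere. The vector
$\cH_k(v)$ retains $k$ entries of $v$ of largest magnitude, with ties
broken arbitrarily. Primes on $l$ are derivatives in the second
argument.

\subsection{Related work}

Correcting a local loss by a global gradient is the idea of Shamir et
al. \cite{SSZ}, brought to sparse estimation by Wang et al. \cite{WKSZ}
and Jordan et al. \cite{JLY}. The closest earlier proof is that of
\cite[Theorem 3.3]{WKSZ}, for the algorithm without truncation. It
passes through a gradient lemma, a cone lemma and the method of
Negahban et al. \cite{NRWY}.

The text of \cite{RH} states the truncated theorem without a proof, and
we know of no later one, so the intended route can only be inferred.
Two auxiliary shifted losses are defined there, one projected and one
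not. The constants contain the expansion factor of $\cH_k$ from Li et
al. \cite[Lemma 3.3]{Li} (see Shen and Li \cite{SL} for the sharp
factor), and also the cost of passing from $l_2$ to $l_1$ on
$(k+s)$-sparse vectors. This points to the analysis of \cite{WKSZ}
followed by three further steps: a comparison of the two losses, the
expansion lemma, and a conversion of norms. Our proof has none of these
three steps.

The tools we do use are known. Expanding the gradients around
$\theta^*$ and comparing the local and global Hessians follows
\cite{WKSZ,JLY}. Randomly exchanging samples is the classical
symmetrization device. Keeping an $l_1$ term on the left of the basic
Lasso inequality comes from Bickel et al. \cite{BRT} and B\"uhlmann and
van de Geer \cite[Section 6.2]{BG}. The factor $2$ for thresholding is
the pruning argument of Needell and Tropp \cite[Lemma 4.5]{NT}. Our
contribution is to show that these suffice for the whole theorem.

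\section{Algorithm}

We recall the method of \cite{RH}. The local and global empirical
losses are
\begin{align*}
\cL_j(\theta)=\frac1n\sum_{i=1}^n
l(y_{ji},\langle\xb_{ji},\theta\rangle),\qquad
\cL=\frac1m\sum_{j=1}^m\cL_j .
\end{align*}
Machine $1$ is the master. Given an iterate $\theta^h$ with support
$S^h$, it computes a minimizer $\gamma^{h+1}$ of
\begin{align}
\cL_1(\theta)&+\big\langle\cP_{S^h}[\nabla\cL(\theta^h)]
-\nabla\cL_1(\theta^h),\theta\big\rangle\nonumber\\
&+\mu_{h+1}\|\theta\|_1 \label{sub}
\end{align}
and thresholds it; see Algorithm~\ref{alg}. As in \cite{RH}, the minima
are taken to be attained. If \eqref{sub} has several minimizers, any
may be used, except that $\theta^h$ is kept when it is one of them. The
proof uses this convention only when $\mu_{h+1}=0$.

\begin{algorithm}[!htb]
\caption{Two-way Truncation (Ren and Haupt \cite{RH})}
\label{alg}
\begin{algorithmic}
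\STATE Let $\gamma^0$ minimize $\cL_1(\theta)+\mu_0\|\theta\|_1$, and
put $\theta^0=\cH_k(\gamma^0)$.
\FOR{$h=0,1,\dots$}
\STATE The master sends out $\theta^h$, whose support is $S^h$.
\STATE Each machine $j\ge2$ returns $\cP_{S^h}[\nabla\cL_j(\theta^h)]$.
\STATE The master minimizes \eqref{sub} and puts
$\theta^{h+1}=\cH_k(\gamma^{h+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Main Theorem}

The following three assumptions are those of \cite{RH}.

\begin{assumption}\label{a1}
The loss is three times differentiable in its second argument, with
$|l''|\le L$ and $|l'''|\le M$ everywhere.
\end{assumption}

\begin{assumption}\label{a2}
For some $\kappa>0$, the remainder
\begin{align*}
R(\Delta):=\cL_1(\theta^*+\Delta)-\cL_1(\theta^*)
-\langle\nabla\cL_1(\theta^*),\Delta\rangle
\end{align*}
is at least $\kappa\|\Delta\|_2^2$ whenever
$\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$.
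\end{assumption}

\begin{assumption}\label{a3}
There are $\tau_1,\tau_2>0$ and an integer $H\ge0$ such that, for all
$h\ge H$,
\begin{align*}
\|(\gamma^h-\theta^*)_{(S^h)^c}\|_1
&\le\tau_1\|\gamma^h-\theta^*\|_1,\\
\|(\gamma^{h+1}-\theta^*)_{S^{h+1}\setminus S^h}\|_1
&\le\tau_2\|\gamma^{h+1}-\theta^*\|_1 .
\end{align*}
\end{assumption}

Fix $\delta\in(0,1)$, put $\rho=\tau_1+\tau_2$, and abbreviate
\begin{align*}
B&=\max_{j,i}\|\xb_{ji}\|_\infty, &
G&=\|\nabla\cL(\theta^*)\|_\infty,\\
\varepsilon&=2\sqrt{\log(2d/\delta)/n}, &
e_h&=\|\theta^h-\theta^*\|_1 .
\end{align*}

\begin{theorem}\label{main}
Let the loss be convex in its second argument and satisfy
Assumption~\ref{a1}. Run Algorithm~\ref{alg} with $k\ge s$ and
\begin{align}\label{mu}
\mu_{h+1}=4G+2LB^2(\varepsilon+\rho)e_h+2MB^3e_h^2 .
\end{align}
On an event of probability at least $1-\delta$, Assumptions~\ref{a2}
and~\ref{a3} imply that for all $h\ge H$ and $p\in\{1,2\}$,
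\begin{align}
&\|\theta^{h+1}-\theta^*\|_p\le\frac{4s^{1/p}}{\kappa}\,\mu_{h+1}
\nonumber\\
&\quad=\frac{16s^{1/p}}{\kappa}\Big[G+\tfrac12LB^2(\varepsilon+\rho)e_h
+\tfrac12MB^3e_h^2\Big].\label{bound}
\end{align}
\end{theorem}

\begin{remark}
The theorem of \cite{RH} takes $k=C_1s$ with $C_1>1$ and the same
parameter \eqref{mu}. It asserts \eqref{bound} with $16$ replaced by
\begin{align*}
C_3&=24\sqrt{1+2(C_1-1)^{-1/2}} &&\text{for } p=2,\\
C_2&=C_3\sqrt{C_1+1} &&\text{for } p=1.
\end{align*}
Both exceed $24$, so both bounds follow from Theorem~\ref{main}. We
have written out two conditions that the statement in \cite{RH} does
not. Convexity is a standing hypothesis of \cite{WKSZ} and holds for
both losses treated in \cite{RH}. The range $h\ge H$ is that of
Assumption~\ref{a3}. Section~\ref{examples} shows that the statement is
false if either condition is dropped, whatever the constants.
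\end{remark}

Iterating the theorem gives a convergence bound.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main} and on its event, suppose that
Assumptions~\ref{a2} and~\ref{a3} hold and that
$MBe_h\le L(\varepsilon+\rho)$ for all $h\ge H$. Put
$a=16sLB^2(\varepsilon+\rho)/\kappa$. Then for $h\ge H$ and
$p\in\{1,2\}$,
\begin{align*}
\|\theta^{h+1}-\theta^*\|_p\le s^{1/p}\Big[\frac{16G}{\kappa}
\sum_{t=0}^{h-H}a^t+a^{h+1-H}\,\frac{e_H}{s}\Big].
\end{align*}
\end{corollary}

Indeed, the right side of \eqref{bound} is then at most
$s^{1/p}(16G/\kappa+ae_h/s)$, and induction with $p=1$ bounds $e_h$.

\subsection{Proof of the Main Theorem}

The only result we quote is Hoeffding's inequality \cite{Hoe}: an
average of $n$ independent variables with values in $[-c,c]$ differs
from its expectation by more than $c\varepsilon$ with probability at
most $2\exp(-n\varepsilon^2/2)$.

\smallskip
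\noindent\textbf{Step 1: the event.}
We show that with probability at least $1-\delta$,
\begin{align}\label{event}
\|\nabla^2\cL_1(\theta^*)-\nabla^2\cL(\theta^*)\|_\infty
\le LB^2\varepsilon .
\end{align}
The matrices
$Z_{ji}=l''(y_{ji},\langle\xb_{ji},\theta^*\rangle)\xb_{ji}\xb_{ji}^\top$
have entries in $[-LB^2,LB^2]$. Draw $J_1,\dots,J_n$ uniformly from
$[m]$, independently of each other and of the data, and exchange sample
$(1,i)$ with sample $(J_i,i)$ for each $i$. This preserves the law of
the data and the values of $B$ and $\nabla^2\cL(\theta^*)$. The
master's Hessian becomes $\frac1n\sum_iZ_{J_ii}$. Given the original
data, $B$ is a constant, and this average has independent terms and
expectation $\nabla^2\cL(\theta^*)$. By Hoeffding's inequality for each
of the $d^2$ entries, \eqref{event} fails with probability at most
$2d^2\exp(-n\varepsilon^2/2)=\delta^2/2\le\delta$.

The rest is deterministic. Assume \eqref{event}, fix $h\ge H$, and
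write $\mu=\mu_{h+1}$ and $\Delta=\gamma^{h+1}-\theta^*$. We may
suppose that $\mu>0$.\footnote{Assumption~\ref{a2} forces $LB>0$, since
otherwise $\cL_1$ is affine. So $\mu=0$ means $G=0$ and
$\theta^h=\theta^*$. Then \eqref{sub} is $R(\theta-\theta^*)$ plus a
constant, $\theta^h$ minimizes it, and $\theta^{h+1}=\theta^*$.}

\smallskip
\noindent\textbf{Step 2: the gradient.}
Let $v_j=\nabla\cL_j(\theta^h)-\nabla\cL_j(\theta^*)$ and
$\bar v=\frac1m\sum_jv_j$. Since
$|\langle\xb_{ji},\theta^h-\theta^*\rangle|\le Be_h$, Taylor's formula
for $l'$ and Assumption~\ref{a1} give
\begin{align*}
\|v_j\|_\infty&\le LB^2e_h,\\
\|v_j-\nabla^2\cL_j(\theta^*)(\theta^h-\theta^*)\|_\infty
&\le\tfrac12MB^3e_h^2 .
\end{align*}
The second bound and \eqref{event} yield
$\|\bar v-v_1\|_\infty\le LB^2\varepsilon e_h+MB^3e_h^2$.

At $\theta^*$, the smooth part of \eqref{sub} has gradient
\begin{align*}
g=\cP_{S^h}\big[\nabla\cL(\theta^*)+\bar v-v_1\big]
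-\cP_{(S^h)^c}[v_1].
\end{align*}
As $(S^h)^c\subseteq(S^{h+1})^c\cup(S^{h+1}\setminus S^h)$,
Assumption~\ref{a3} gives $\|\Delta_{(S^h)^c}\|_1\le\rho\|\Delta\|_1$.
Applying H\"older's inequality to the two parts of $g$, we get
\begin{align}
|\langle g,\Delta\rangle|
&\le\big(G+\|\bar v-v_1\|_\infty+\rho\|v_1\|_\infty\big)\|\Delta\|_1
\nonumber\\
&\le\tfrac{\mu}{2}\|\Delta\|_1 .\label{holder}
\end{align}

\smallskip
\noindent\textbf{Step 3: the error.}
The value of \eqref{sub} at $\gamma^{h+1}$ is at most its value at
$\theta^*$, and $\theta^*$ vanishes off $S$. Hence
\begin{align*}
R(\Delta)+\langle g,\Delta\rangle
&\le\mu\big(\|\theta^*\|_1-\|\theta^*+\Delta\|_1\big)\\
&\le\mu\big(2\|\Delta_S\|_1-\|\Delta\|_1\big).
\end{align*}
With \eqref{holder}, this becomes
$R(\Delta)+\frac\mu2\|\Delta\|_1\le2\mu\|\Delta_S\|_1$. Convexity gives
$R(\Delta)\ge0$, so $\|\Delta\|_1\le4\|\Delta_S\|_1$ and
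Assumption~\ref{a2} applies to $\Delta$. Using
$\|\Delta_S\|_1\le\sqrt s\|\Delta\|_2$ and then the
arithmetic--geometric mean inequality,
\begin{align*}
\kappa\|\Delta\|_2^2+\frac\mu2\|\Delta\|_1
\le2\mu\sqrt s\,\|\Delta\|_2
\le\kappa\|\Delta\|_2^2+\frac{s\mu^2}{\kappa}.
\end{align*}
The first inequality gives $\|\Delta\|_2\le2\sqrt s\mu/\kappa$, and the
two ends give $\|\Delta\|_1\le2s\mu/\kappa$.

Finally, $\cH_k$ discards the smallest entries, so $\theta^{h+1}$ is a
nearest $k$-sparse vector to $\gamma^{h+1}$ in each $l_p$-norm. Since
$\theta^*$ is $k$-sparse too,
\begin{align*}
\|\theta^{h+1}-\theta^*\|_p
&\le\|\theta^{h+1}-\gamma^{h+1}\|_p+\|\Delta\|_p\\
&\le2\|\Delta\|_p\le4s^{1/p}\mu/\kappa
\end{align*}
for $p=1,2$. This proves the theorem. \hfill$\square$

\subsection{Sparse Linear and Logistic Regression}

Both models of \cite{RH} have convex losses satisfying
Assumption~\ref{a1}, so Theorem~\ref{main} applies to them under
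Assumptions~\ref{a2} and~\ref{a3}. For $l(y,t)=\frac12(y-t)^2$ we have
$L=1$ and $M=0$, and the extra condition of Corollary~\ref{cor} is
automatic. For $l(y,t)=\log(1+\exp(-yt))$ with $y=\pm1$ we may take
$L=M=\frac14$, and the condition reads $Be_h\le\varepsilon+\rho$.

\section{Examples}\label{examples}

The proof above does not depend on this section. Its purpose is to show
that the two implicit conditions cannot be removed from the statement.
Both examples have $m=1$, $k=d>s$ and the parameters \eqref{mu}.

\subsection{Rounds before $H$}

Take the squared loss, $d=3$, $\theta^*=(1,1,0)$ and $\mu_0=1$. Let
$\xb$ be uniform on $\{(1,0,0),(1,1,0)\}$ and
$y=\langle\xb,\theta^*\rangle$. Then
$\mu_{h+1}=2(\varepsilon+\rho)e_h$. The third coordinate of every
iterate is zero, and we omit it. On the first two coordinates the
Hessian of $\cL_1$ is
$\Sigma=\left(\begin{smallmatrix}1&q\\q&q\end{smallmatrix}\right)$,
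where $q$ is the fraction of samples with $\xb=(1,1,0)$. With
probability tending to $1$ as $n\to\infty$, we have
$q\in[\frac13,\frac23]$. The eigenvalues of $\Sigma$ are then at least
$2/15$. As $\|\Delta\|_2^2\le19\|\Delta_S\|_2^2$ on the cone,
Assumption~\ref{a2} holds with $\kappa=1/285$.

The gradient of $\cL_1$ at $(q,0)$ is $(-1,-q(2-q))$, so
$\theta^0=(q,0)$. The optimality condition for \eqref{sub} gives
\begin{align}\label{ex}
\theta^{h+1}-\theta^*
=\Sigma^{-1}\cP_{(S^h)^c}[\nabla\cL_1(\theta^h)]+\cO(\mu_{h+1}),
\end{align}
with an absolute implied constant. In particular,
\begin{align*}
\theta^1=(1,1)+\tfrac{2-q}{1-q}\,(q,-1)+\cO(\varepsilon+\rho).
\end{align*}
Choose $n$ large and $\tau_1,\tau_2$ small. Then $S^1=S$ and
$3\le e_1\le7$. Whenever $S^h=S$, \eqref{ex} gives
$e_{h+1}=\cO((\varepsilon+\rho)e_h)$, so by induction $e_h<1$ and
$S^h=S$ for all $h\ge2$. Thus Assumption~\ref{a3} holds with $H=1$,
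both left sides being zero. But \eqref{bound} at $h=0$, with any fixed
constant, would give $e_1=\cO(\varepsilon+\rho)$. This contradicts
$e_1\ge3$.

\subsection{A nonconvex loss}

Take $n=d=2$, $\mu_0=1$, $\delta<\frac16$ and $\tau_1=\tau_2=1$, so
that Assumption~\ref{a3} holds in every round. With
$\psi(t)=t^2/(1+t^2)$ and a small $\eta>0$, let
\begin{align*}
l(0,t)=(t-\eta)^2,\qquad l(\pm1,t)=\pm\psi(t)/10 .
\end{align*}
Assumption~\ref{a1} holds with $L=2$ and an absolute $M$. Let $(\xb,y)$
equal $((1,0),0)$, $((0,1),1)$ and $((0,1),-1)$ with probabilities
$\frac12$, $\frac13$ and $\frac16$. The risk has the unique minimizer
$\theta^*=(\eta,0)$. With probability $\frac16$ the sample consists of
the first and third points, and then
\begin{align*}
\cL_1(\theta)=\tfrac12(\theta_1-\eta)^2-\tfrac1{20}\psi(\theta_2).
\end{align*}
Here $G=0$ and $\theta^0=0$. Assumption~\ref{a2} holds because
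$R(\Delta)\ge\Delta_1^2/20\ge\|\Delta\|_2^2/200$ when
$|\Delta_2|\le3|\Delta_1|$.

If $\theta^h_1=0$, then up to a constant \eqref{sub} equals
\begin{align*}
\tfrac12\theta_1^2-\tfrac1{20}\psi(\theta_2)+\mu_{h+1}\|\theta\|_1,
\end{align*}
so the first coordinate stays zero. Suppose $\theta^h=0$. Then
$\mu_{h+1}=\cO(\eta)$. The objective is $-\frac1{25}+2\mu_{h+1}$ at
$(0,2)$ and at least $-\frac1{40}$ wherever $|\theta_2|\le1$. For small
$\eta$ it follows that $e_{h+1}>1$, whereas \eqref{bound} would give
$e_{h+1}=\cO(\eta)$. Next, $\mu_{h+2}>1$ and $\psi(t)\le|t|$ force
$\theta^{h+2}=0$. So with probability at least $\frac16>\delta$, the
bound fails for every even $h$.

\section{Conclusions}

For convex losses, under the three assumptions of Ren and Haupt and
from round $H$ on, their error bound follows from one concentration
inequality, one H\"older estimate and the basic Lasso inequality.
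Thresholding at any level $k\ge s$ costs at most a factor of $2$, so
the leading constant does not depend on $k$. As in the original
theorem, the parameter \eqref{mu} depends on $\theta^*$, and
Assumption~\ref{a3} is a hypothesis on the iterates that is not derived
from the data model.

\end{document}
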